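\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\reg}{\mathrm{regret}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Regret Matching and Separable Equilibria in Quantum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Piliouras, Sim and Varvitsiotis proved that the limit points of time-averaged no-$\bPhi$-regret play in a quantum game are separable quantum $\bPhi$-equilibria, and that every separable quantum coarse correlated equilibrium is the limit of some no-external-regret dynamics. We give a short, self-contained proof of this theorem. For the second half, the known argument has the players monitor one another and fall back on a separate no-regret algorithm, whose analysis is imported. We use a single rule, matrix regret matching started from a negative multiple of the identity. Its regret bound follows from the Pythagorean theorem, and its convergence to the chosen equilibrium follows from counting. The proof also gives an $O(1/T)$ convergence rate.
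\end{abstract}

\section{Introduction}

In a quantum game, agents prepare quantum states and are paid according to a measurement of their joint state. When the game is repeated, a modest requirement on an agent is that it has no regret: in the long run, no fixed modification of its play would have earned more on average. Lin, Piliouras, Sim and Varvitsiotis \cite[Theorem 3.1]{LPSV} determined where such agents end up. Their time-averaged play approaches the separable equilibria, and conversely, every separable quantum coarse correlated equilibrium (QCCE) is reached by some choice of no-external-regret algorithms.

The first statement is a consequence of linearity. The work lies in the converse, which asks for algorithms that reach a prescribed state when run together and yet have no regret against arbitrary opponents. The proof in \cite{LPSV} meets these two demands with two different procedures and a test for switching between them. This suggests a question:

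\begin{center}
\emph{Can one elementary learning rule do both jobs?}
\end{center}

\paragraph{Model, approach, and contributions.}
We keep the model of \cite{LPSV}, with any number of players, any finite dimensions and any payoff observables. Our starting point is that regret matching leaves the next move free whenever the player's regret is nonpositive. If its regret matrix is initialized at $-cI$, the move is free whenever the regret is at most $c$. Now a separable QCCE can be rounded to a sequence of product states with \emph{bounded} cumulative error, and along this sequence every regret stays below a constant. Taking this constant as $c$ makes the sequence itself a run of regret matching. This gives the following.
\begin{itemize}
\item We prove the main theorem of \cite{LPSV} in full (Theorem~\ref{thm:main}). The only outside facts used are basic linear algebra and the compactness of the convex hull of a compact set in finite dimension. In particular, we do not assume that a no-regret algorithm exists.
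\item The converse needs no monitoring of opponents, second algorithm, stepsize, matrix exponential or continuity lemma. It consists of one norm estimate (Lemma~\ref{lem:rm}), one rounding step and one induction.
\end{itemize}
Appendix~\ref{app}, which the main proof does not use, shows that the same argument gives the converse for every family of deviation channels.

\paragraph{Related work.}
The forward direction is the standard argument for $\bPhi$-equilibria \cite{GJ}. We include it for completeness and claim no novelty for it. For classical games, the equivalence between no-regret dynamics and coarse correlated equilibria appears in Monnot and Piliouras \cite{MP}. The proofs of such converses that we know follow a plan and switch to a stock no-regret algorithm when a test fails; see \cite{LPSV}, \cite[Lemma B.11]{ADMM} and \cite[Lemma 36]{ACMMSS}. From this line of work we retain the idea of playing the components of the equilibrium with the right frequencies.

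In \cite{LPSV}, regret along the plan is handled by a lemma on the continuity of suprema, and the suggested fallback is Matrix Multiplicative Weights Update (MMWU). The usual analysis of MMWU \cite{AK} rests on the Golden--Thompson inequality, and an unbounded horizon calls for varying stepsizes or restarts. Projected gradient ascent \cite{Z} would avoid the trace inequality, but would keep the stepsizes, the test and the two-phase analysis.

Regret matching is due to Hart and Mas-Colell \cite{HM00,HM01}, and its analysis is Blackwell's approachability argument \cite{B}. The freedom to play arbitrarily at nonpositive regret is well known (see \cite[Proposition 1]{VZ}), as are versions for general cones \cite{ABH,GK} and nonzero initializations \cite{FGKLL}. Lemma~\ref{lem:rm} is Blackwell's argument for the semidefinite cone. Our rounding step is a crude solution to the chairman assignment problem \cite{T}. What we add is the observation that a negative initialization absorbs the rounding error, so that the plan fits inside the learning rule.

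\section{Quantum Games, Equilibria and Regret Matching}

In this section we recall the setting of \cite{LPSV} and analyze the learning rule.

\textbf{Quantum preliminaries.}
For a finite-dimensional Hilbert space $\HH$, let $\DD(\HH)$ be the set of \emph{states}, that is, positive semidefinite matrices of trace one. A \emph{channel} is a completely positive, trace-preserving map. A state on $\bigotimes_i\HH_i$ is \emph{separable} if it is a finite convex combination of product states. The separable states form a compact set, being the convex hull of a compact set in finite dimension.

For Hermitian matrices we write $\ip{A}{B}=\Tr(AB)$ and $\|A\|^2=\ip{A}{A}$. Recall that $\ip{A}{B}\ge0$ for $A,B\succeq0$, and that $\max_{x\in\DD(\HH)}\ip{x}{S}=\lambda_{\max}(S)$. The \emph{positive part} $S_+$ is obtained from $S$ by replacing its negative eigenvalues with zero. In an eigenbasis of $S$ one reads off
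\begin{equation}\label{eq:pos}
S\preceq S_+,\qquad \ip{S_+}{S}=\|S_+\|^2,\qquad \lambda_{\max}(S)\le\|S_+\|.
\end{equation}

\subsection{Quantum games and their equilibria}

A \emph{quantum game} has $k$ players. Player $i$ holds a register $\HH_i$ of dimension $d_i$ and has utility $u_i(\rho)=\Tr(R_i\rho)$, where $R_i$ is a Hermitian matrix on $\bigotimes_l\HH_l$. The player's profit from applying a channel $\phi$ to its own register is
\[
\Delta_{i,\phi}(X)=u_i\big((\phi\otimes\mathrm{id}_{-i})(X)\big)-u_i(X).
\]
This is a linear function of the Hermitian matrix $X$.

\begin{definition}
Let $\bPhi=\{\Phi_i\}_{i=1}^k$, where $\Phi_i$ is a nonempty set of channels on $\HH_i$. A joint state $\rho$ is an \emph{$\epsilon$-quantum $\bPhi$-equilibrium} ($\epsilon$-Q$\bPhi$E) if $\Delta_{i,\phi}(\rho)\le\epsilon$ for all $i$ and all $\phi\in\Phi_i$. For $\epsilon=0$ it is a \emph{Q$\bPhi$E}. A \emph{QCCE} is a Q$\bPhi$E for which each $\Phi_i$ consists of the replacement channels $X\mapsto\Tr(X)x$, $x\in\DD(\HH_i)$.
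\end{definition}

\subsection{No-$\bPhi$-regret learning}

In round $t$, player $i$ chooses $\rho_i^t\in\DD(\HH_i)$. It then observes its \emph{gain matrix}, the Hermitian matrix $G_i^t$ with $\ip{X}{G_i^t}=u_i(X\otimes\rho_{-i}^t)$ for all Hermitian $X$, where $\rho_{-i}^t=\bigotimes_{l\ne i}\rho_l^t$. This is the same feedback that MMWU uses. Write
\[
\rho^t=\bigotimes_i\rho_i^t,\qquad
\overline\rho(T)=\frac1T\sum_{t=1}^T\rho^t,\qquad
\reg_i^T=\sup_{\phi\in\Phi_i}\sum_{t=1}^T\ip{\phi(\rho_i^t)-\rho_i^t}{G_i^t}.
\]
The $t$-th summand of the regret equals $\Delta_{i,\phi}(\rho^t)$, so by linearity
\begin{equation}\label{eq:id}
\reg_i^T=\sup_{\phi\in\Phi_i}\Delta_{i,\phi}\Big(\sum_{t=1}^T\rho^t\Big).
\end{equation}
An algorithm for player $i$ is \emph{no-$\bPhi$-regret} if $\limsup_T\reg_i^T/T\le0$ however the others play.\footnote{This one-sided meaning of vanishing regret is the one used in the proof in \cite{LPSV}, and the theorem requires it. If $R_1=R_2=|00\rangle\langle00|+|11\rangle\langle11|$, then $R_1/2$ is a separable QCCE, and by \eqref{eq:id} the average external regret tends to $-1/2$ whenever $\overline\rho(T)\to R_1/2$.} When $\Phi_i$ consists of the replacement channels, one speaks of \emph{external} regret.

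\subsection{Matrix regret matching}

Consider the external regret of one player, with a register of dimension $d$. We drop the index $i$ and write $x^t$ for the state played.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: Matrix regret matching.}

Given an allowance $c\ge0$ and default states $y^1,y^2,\dots$, set $S^0=-cI$. Write $P^t=(S^t)_+$. In round $t=1,2,\dots$:
\begin{enumerate}
\item Play $x^t=P^{t-1}/\Tr P^{t-1}$, or $x^t=y^t$ if $P^{t-1}=0$.
\item Observe $G^t$ and set $S^t=S^{t-1}+Z^t$, where $Z^t=G^t-\ip{x^t}{G^t}I$.
\end{enumerate}
\end{minipage}}
\end{center}

For every state $x$ we have $\ip{x}{S^t}=\sum_{s\le t}\ip{x-x^s}{G^s}-c$. Maximizing over $x$ gives
\begin{equation}\label{eq:top}
\lambda_{\max}(S^t)=\reg^t-c.
\end{equation}
Hence \emph{the algorithm plays its default whenever its regret so far is at most $c$.} The next lemma shows that it is no-external-regret for every allowance and all defaults.

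\begin{lemma}\label{lem:rm}
If every $G^t$ has eigenvalues in $[-1,1]$, then Algorithm 1 has $\reg^T\le c+2\sqrt{dT}$ for all $T$.
\end{lemma}

\begin{proof}
By \eqref{eq:pos} we have $S^t\preceq P^{t-1}+Z^t$, and so
\begin{equation}\label{eq:step}
\|P^t\|^2=\ip{P^t}{S^t}\le\ip{P^t}{P^{t-1}+Z^t}\le\|P^t\|\,\|P^{t-1}+Z^t\|.
\end{equation}
In every round, default or not, $P^{t-1}$ is a multiple of $x^t$, and $\ip{x^t}{Z^t}=0$. The eigenvalues of $Z^t$ lie in $[-2,2]$. Thus \eqref{eq:step} and the Pythagorean theorem give
\[
\|P^t\|^2\le\|P^{t-1}\|^2+\|Z^t\|^2\le\|P^{t-1}\|^2+4d.
\]
Since $P^0=0$, we conclude that $\reg^T-c=\lambda_{\max}(S^T)\le\|P^T\|\le2\sqrt{dT}$.
\end{proof}

\section{Limits of No-Regret Learning in General Quantum Games}

We can now state and prove the theorem of Lin, Piliouras, Sim and Varvitsiotis.

\begin{theorem}[Main Theorem of \cite{LPSV}]\label{thm:main}
Fix a quantum game.
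\begin{enumerate}[(a)]
\item Let $\bPhi$ be arbitrary. If every player has $\reg_i^T/T\le\epsilon$, then $\overline\rho(T)$ is a separable $\epsilon$-Q$\bPhi$E. If every player runs a no-$\bPhi$-regret algorithm, then each limit point of $\{\overline\rho(T)\}_T$ is a separable Q$\bPhi$E.
\item Given a separable QCCE $\rho^*$, one can assign a no-external-regret algorithm to each player so that $\overline\rho(T)\to\rho^*$.
\end{enumerate}
\end{theorem}

Together, the two parts say that the separable QCCEs are exactly the limit points of time-averaged no-external-regret play.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The state $\overline\rho(T)$ is an average of product states, and \eqref{eq:id} gives $\Delta_{i,\phi}(\overline\rho(T))\le\reg_i^T/T$ for all $i$ and $\phi\in\Phi_i$. This is the first claim. The second follows by passing to the limit along a convergent subsequence, since each $\Delta_{i,\phi}$ is linear and the set of separable states is closed.
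\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Scaling the utilities by a positive constant affects neither the equilibria nor the no-regret property. We may therefore assume that $|u_i|\le1$ on states. Then $|\Delta_{i,\phi}|\le2$ on states, and all gain matrices have eigenvalues in $[-1,1]$.

Write $\rho^*=\sum_{j=1}^m p_j\sigma_j$ as a convex combination of product states $\sigma_j$. We choose indices $j_1,j_2,\dots$ one at a time, keeping track of the errors
\[
e_j^t=\#\{s\le t: j_s=j\}-tp_j .
\]
For each $t\ge0$ the errors sum to zero, so we can take $j_{t+1}$ to be the first $j$ with $e_j^t\le0$. An error can then increase only from a nonpositive value, and by at most $1$, so $e_j^t\le1$ always. As the positive and negative errors balance,
\begin{equation}\label{eq:round}
\sum_{s=1}^t\sigma_{j_s}=t\rho^*+\sum_{j=1}^m e_j^t\sigma_j,
\qquad\text{with}\qquad \sum_{j=1}^m|e_j^t|\le2m.
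\end{equation}

Let player $i$ run Algorithm 1 with $c=4m$, taking the $i$-th factor of $\sigma_{j_t}$ as its default in round $t$. By Lemma~\ref{lem:rm}, this is a no-external-regret algorithm. Suppose that all players have played their defaults in the first $t\ge0$ rounds. By \eqref{eq:id}, \eqref{eq:round} and the equilibrium condition $\Delta_{i,\phi}(\rho^*)\le0$,
\begin{equation}\label{eq:ind}
\reg_i^t=\sup_{\phi\in\Phi_i}\Big(t\,\Delta_{i,\phi}(\rho^*)+\sum_{j=1}^m e_j^t\,\Delta_{i,\phi}(\sigma_j)\Big)\le4m
\qquad\text{for every } i.
\end{equation}
By \eqref{eq:top}, they all play their defaults in round $t+1$ as well. By induction $\rho^t=\sigma_{j_t}$ for all $t$, and dividing \eqref{eq:round} by $t$ shows that $\overline\rho(t)\to\rho^*$.
\end{proof}

The proof comes with explicit rates.

\begin{remark}
Suppose that utilities lie in $[-1,1]$ and that the QCCE $\rho^*$ is a mixture of $m$ product states. When all players use the algorithms above, $\overline\rho(T)$ is within $2m/T$ of $\rho^*$ in trace norm by \eqref{eq:round}, and every regret is at most $4m$ by \eqref{eq:ind}. Against arbitrary opponents, player $i$ has regret at most $4m+2\sqrt{d_iT}$.
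\end{remark}

\section{Discussion and Future Work}

Every separable QCCE is reached by the same learning rule. The target enters only through the initial matrix and through the moves that regret matching leaves unspecified. The switch that earlier proofs build by hand happens here on its own: if $P^{t-1}\ne0$, then $\ip{P^{t-1}}{S^t}=\|P^{t-1}\|^2>0$, so a player whose regret exceeds the allowance never returns to the default case. The proof does not need to know whether or when this occurs.

The price of the elementary analysis is a factor $\sqrt{d}$ in the worst-case regret, where MMWU has $\sqrt{\log d}$. This plays no role in Theorem~\ref{thm:main}. The players also still need a common decomposition of $\rho^*$, as they do in \cite{LPSV}. It would be interesting to know how little prior coordination suffices to select a given equilibrium.

\appendix
\section{The Converse for General Deviations}\label{app}

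The converse is proved in \cite{LPSV} only for replacement channels. Our argument extends to any $\bPhi$ once the positive part is replaced by a projection onto a cone. The extra ingredient is the classical device of playing a fixed point of a deviation \cite{GJ,GGM}. Sarkar \cite{S} uses this device to obtain sublinear regret against all channels, so the statement below could also be derived by using Sarkar's algorithm as a fallback.

\begin{theorem}
Given any $\bPhi$ and any separable Q$\bPhi$E $\rho^*$, one can assign a no-$\bPhi$-regret algorithm to each player so that $\overline\rho(T)\to\rho^*$.
\end{theorem}

\begin{proof}
Normalize the utilities and choose the defaults as in the proof of Theorem~\ref{thm:main}(b). Fix a player $i$, and write $x^t$ and $G^t$ for its states and gain matrices. Let $\Psi$ be the closed convex hull of $\Phi_i$, a compact set of channels. For $\psi\in\Psi$, define a Hermitian matrix $A_\psi$ on $\HH_i\otimes\HH_i$ by
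\[
\ip{A_\psi}{X\otimes G}=\ip{\psi(X)-X}{G}\qquad\text{for all Hermitian } X,G.
\]
We work in the Euclidean space of pairs consisting of such a Hermitian matrix and a real number. Put $v_\psi=(A_\psi,1)$ and $K=\{av_\psi: a\ge0,\ \psi\in\Psi\}$. The $v_\psi$ form a compact convex set with last coordinate $1$, so $K$ is a closed convex cone.

Set $S^0=(0,-4m)$, $Z^t=(x^t\otimes G^t,0)$ and $S^t=S^{t-1}+Z^t$. Let $P^t$ be the point of $K$ nearest to $S^t$. The optimality conditions for this projection and the definition of regret give the analogues of \eqref{eq:pos} and \eqref{eq:top}:
\[
\ip{v}{S^t}\le\ip{v}{P^t}\ \ (v\in K),\qquad
\ip{P^t}{S^t}=\|P^t\|^2,\qquad
\max_{\psi\in\Psi}\ip{v_\psi}{S^t}=\reg_i^t-4m.
\]
The last two show that $P^t=0$ whenever $\reg_i^t\le4m$. In particular $P^0=0$.

In round $t$, the player uses its default if $P^{t-1}=0$. Otherwise $P^{t-1}=av_\psi$ for some $a>0$ and $\psi\in\Psi$, and it plays a state with $\psi(x^t)=x^t$. Any limit point of $\frac1n\sum_{l=0}^{n-1}\psi^l(I/d_i)$ is such a state, by telescoping. In both cases $\ip{P^{t-1}}{Z^t}=0$. Since $P^t\in K$, the chain \eqref{eq:step} still holds, and $\|Z^t\|^2\le d_i$ gives $\|P^T\|^2\le d_iT$. Therefore, against arbitrary opponents,
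\[
\reg_i^T\le4m+\sqrt{d_iT}\,\max_{\psi\in\Psi}\|v_\psi\|.
\]
When all players use these algorithms, the induction through \eqref{eq:ind} applies unchanged, so $\overline\rho(T)\to\rho^*$.
\end{proof}

\end{document}
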